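\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{Optimal Spectral Bounds for Quadrature of Arc-cosine Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
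A quadrature rule turns a kernel into a finite feature map. We ask how many nodes a rule needs, if it is chosen before the data, to approximate every regularized $M\times M$ Gram matrix $\KK+\lambda\II$ within a factor $1\pm\Delta$. For the arc-cosine kernels of the activations $\mathrm{ReLU}^\ell$, $\ell\ge1$, on spheres of any fixed dimension $q\ge2$, we determine this number up to constant factors, jointly in $\Delta$ and $1\le\lambda\le M$. For ReLU on $\bS^3$ it is
$\min\{(M/\lambda)^{3/5}\Delta^{-8/5},\,(M/\lambda)^{3/4}\Delta^{-1}\}$.
The upper bound is attained by one positive, polynomially exact rule that serves all data sets. The lower bound allows signed weights and randomization. Monte Carlo sampling and tensor product quadrature are both suboptimal by polynomial factors. For the step activation we determine the optimal distortion of $N$ nodes up to a factor $\sqrt{\log N}$.
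\end{abstract}
\maketitle

\section{Introduction}
A kernel method on $M$ data points works with an $M\times M$ Gram matrix $\KK$, which is often too large to store. If the kernel is an integral of products of features, an $N$-node rule for that integral gives a substitute $\widehat\KK$ of rank at most $N$. The usual requirement on the substitute is the \emph{spectral} inequality
\begin{equation}\label{eq:goal}
(1-\Delta)(\KK+\lambda\II)\preceq\widehat\KK+\lambda\II\preceq(1+\Delta)(\KK+\lambda\II),
\end{equation}
where $\lambda$ is the ridge parameter and $\preceq$ is the positive semi-definite order.

Cloninger, Le Gia and Mhaskar \cite{CLM} propose to obtain \eqref{eq:goal} from rules that are exact on polynomials. Their main non-smooth examples are the \textbf{arc-cosine kernels} of Cho and Saul \cite{CS},
\begin{equation}\label{eq:kernel}
K(x,y)=\int_{\bS^q}(w\cdot x)_+^\ell\,(w\cdot y)_+^\ell\,d\mu(w),\qquad x,y\in\bS^q,
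\end{equation}
where $\mu$ is the uniform probability measure. In their experiments a tensor product rule outperforms random features. Their theorem, however, gives $\Delta\ls(M/\lambda)N^{-1/q}$ for $\ell=1$, which decays no faster than the Monte Carlo rate $N^{-1/2}$. This leaves open how much quadrature can gain when the features are not smooth.

We answer this question by finding the optimal $N$ as a function of both $\Delta$ and $\eta=\lambda/M$. Table~\ref{tab:s3} shows the outcome in the setting of the experiments in \cite{CLM}. With $\lambda=1$ and a small fixed $\Delta$, the product rule needs at least a constant multiple of $M$ nodes in the worst case, whereas the best rule needs order $M^{3/5}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}\hline
Rule & Number of nodes & Reference\\ \hline
Tensor product & $\ls\eta^{-3}\Delta^{-3}$ & \cite[Theorem 2.1]{CLM}\\
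Tensor product & $\gs\eta^{-1}\Delta^{-3/2}$ & Theorem~\ref{theo:standard}(a)\\
Monte Carlo (root mean square) & $\gs\eta^{-3/5}\Delta^{-2}$ & Theorem~\ref{theo:standard}(b)\\
Optimal & $\asymp\min\{\eta^{-3/5}\Delta^{-8/5},\ \eta^{-3/4}\Delta^{-1}\}$ & Corollary~\ref{cor:count}\\ \hline
\end{tabular}
\medskip
\caption{Nodes needed for \eqref{eq:goal} on worst-case data, for ReLU features on $\bS^3$.}\label{tab:s3}
\end{table}

\subsection{Related work}

\paragraph{\bf Random features.}
Monte Carlo feature maps are due to Rahimi and Recht \cite{RR07}. Avron et al.\ \cite{Avron} showed that \eqref{eq:goal} controls the risk of ridge regression. They and Bach \cite{BachQ} bound the number of samples through leverage scores, with the dependence $\Delta^{-2}$ on the accuracy. Leverage score sampling adapts to the data. We study rules that do not, and we optimize over all of them.

\paragraph{\bf Deterministic feature maps.}
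Dao, De Sa and R\'e \cite{DDR} prove pointwise bounds for Gaussian quadrature features. Shustin and Avron \cite{SA} obtain spectral equivalence for Gauss--Legendre features, and Huang and Huang \cite{HH} analyze randomized quasi-Monte Carlo features. These results rest on regularity of the integrand. For $\mathrm{ReLU}^\ell$ with $\ell>(q-1)/2$, Liu, Mao and Xu \cite{LMX} prove stability of deterministic sampling on the span of a fixed quasi-uniform set of neurons. In our problem the neurons are indexed by the data and are arbitrary.

\paragraph{\bf Zonoids and discrepancy.}
The rate $N^{-1/2-(2\ell+1)/(2q)}$ is known for the uniform approximation of an average of single neurons. For $\ell=1$ the lower bound is due to Bourgain, Lindenstrauss and Milman \cite{BLM}. The matching upper bounds are due to Matou\v sek \cite{Mat} and Siegel \cite{Sie}, who also treats general $\ell$. The same rate appears in our theorem at $\eta=1$. We borrow from \cite{Mat,Sie} the idea of thinning a measure by repeated partial colorings, and our lower bound uses Beck's method of averaging over rigid motions \cite{BC}. Uniform bounds, however, pay a full factor $1/\eta$ in \eqref{eq:goal}, and this is not the true dependence.

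\paragraph{\bf Restricted isometries and projections.}
Inequality \eqref{eq:goal} for all data sets resembles a restricted isometry property. Chaining through sparse, thresholded approximants comes from that subject \cite{RV,Bou,HR}, where it loses logarithms. We avoid the loss by a localization argument. Our Lemma~\ref{lem:proj} is, for $q\ge3$, a spherical version of a projection theorem of D\k abrowski, Orponen and Villa \cite{DOV}.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{An optimal rule.} For $\ell\ge1$ we prove that a single positive rule achieves the best possible order of $\Delta$ on all data sets, with no logarithmic loss.
\item \textbf{A matching lower bound.} It holds for each sample size, for signed weights and for randomized rules. The optimal node count has two regimes, and in both the exponent of $1/\Delta$ is less than $2$.
\item \textbf{Suboptimality of the standard rules.} Both tensor product quadrature and Monte Carlo sampling miss the optimum by polynomial factors.
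\item \textbf{The step activation.} For $\ell=0$, no rule improves on the order $(\eta N)^{-1/2}$ in the range $\eta^{-1}\le N\le\eta^{-q}$. We find the optimal distortion for all $N$ up to $\sqrt{\log N}$.
\end{enumerate}

Section~\ref{sec:main} states the results and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:est} and \ref{sec:rule} prove the upper bound for $\ell\ge1$. Section~\ref{sec:step} treats $\ell=0$.

\section{Main results}\label{sec:main}
\subsection{Set up}
Fix integers $q\ge2$ and $\ell\ge0$. The constants $c,C$, and those implied by $\ls,\gs,\asymp$, depend only on $q$, $\ell$ and auxiliary exponents that are fixed in terms of them. Write $\bS=\bS^q$ and $G(t)=t_+^\ell$, with $G=\one_{(0,\infty)}$ if $\ell=0$. Let $\Pi_n$ be the space of spherical polynomials of degree at most $n$.

A \emph{rule} is a finitely supported signed measure $\nu$ on $\bS$, and its atoms are its \emph{nodes}. Replacing $\mu$ by $\nu$ in \eqref{eq:kernel} defines $K(\nu;x,y)$. For a data set $X=(x_1,\dots,x_M)\in\bS^M$, put $\KK=[K(x_i,x_j)]$ and $\widehat\KK=[K(\nu;x_i,x_j)]$. The \emph{distortion}
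\[
\Delta(\nu;X,\lambda)=\big\|(\KK+\lambda\II)^{-1/2}(\KK-\widehat\KK)(\KK+\lambda\II)^{-1/2}\big\|
\]
is the least $\Delta$ for which \eqref{eq:goal} holds. Set
\[
D=q+2\ell+1,\qquad \gamma=\frac{q^2}{(q-1)D}.
\]
If $\ell\ge1$, then $q/(D-1)<\gamma<1$. For real $N\ge1$ and $0<\eta\le1$, define
\begin{equation}\label{eq:rate}
\cE(N,\eta)=\min\Big\{1,\ \big(\eta N^{(D-1)/q}\big)^{-\gamma/2},\ \eta^{-(D+q)/(2D)}N^{-D/(2q)}\Big\}.
\end{equation}

\subsection{Main theorems}
\begin{theorem}\label{theo:main}
Let $\ell\ge1$, $N\ge1$ and $0<\eta\le1$.
\begin{enumerate}
\item[(a)] There is a nonnegative rule $\nu$ with at most $N$ nodes such that
\[
\Delta(\nu;X,\lambda)\ls\cE(N,\eta)\qquad\text{for all }M\ge1,\ X\in\bS^M,\ \lambda\ge\eta M.
\]
If $N\ge C\eta^{-q/(D-1)}$, it is also exact on polynomials of degree at most $cN^{1/q}$.
\item[(b)] Let $M\ge2$ and $\lambda=\eta M\ge1$. There is a random data set $X\in\bS^M$ such that every rule $\nu$ with at most $N$ nodes satisfies
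\[
\EE_X\,\Delta(\nu;X,\lambda)^2\gs\cE(N,\eta)^2.
\]
\end{enumerate}
\end{theorem}

The law of $X$ does not depend on $\nu$, so (b) also applies to randomized rules. By the min-max principle, (a) shows that each eigenvalue $\sigma_j$ of $\KK$ is reproduced within $C\cE(N,\eta)(\sigma_j+\lambda)$. Solving \eqref{eq:rate} for $N$ gives the node count.

\begin{cor}\label{cor:count}
Let $\ell\ge1$, $M\ge2$, $1\le\lambda\le M$ and $0<\Delta\le c$. The least number of nodes of a rule that satisfies \eqref{eq:goal} for all $X\in\bS^M$ is
\[
\asymp\ \min\Big\{(M/\lambda)^{\frac{q}{D-1}}\,\Delta^{-\frac{2(q-1)D}{q(D-1)}},\ \ (M/\lambda)^{\frac{q(D+q)}{D^2}}\,\Delta^{-\frac{2q}{D}}\Big\}.
\]
\end{cor}

The next theorem concerns the two standard constructions. We write $w=(w_0,w')=(w_0,w_1,\dots,w_q)$ in any orthonormal coordinates.

\begin{theorem}\label{theo:standard}
Let $\ell\ge0$, $M\ge2$, $1\le\lambda\le M$ and $\eta=\lambda/M$.
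\begin{enumerate}
\item[(a)] If no node of $\nu$ satisfies $0<w_1/w_0<1/n$, then some $X\in\bS^M$ has
\[
\Delta(\nu;X,\lambda)\gs\min\big\{1,(n\eta^{1/(2\ell+1)})^{-(\ell+1)}\big\}.
\]
\item[(b)] If $\nu$ is the empirical measure of $N$ independent samples from $\mu$, then some fixed $X\in\bS^M$ has $\EE_\nu\Delta(\nu;X,\lambda)^2\gs\eta^{-q/(D-1)}/N$.
\end{enumerate}
\end{theorem}

The product rule of \cite[Section 4.2]{CLM} has $N\asymp n^q$ nodes, and their azimuthal angles are multiples of $\pi/n$. Hence (a) applies, and for $\Delta\le c$ that rule needs $N\gs\eta^{-q/(2\ell+1)}\Delta^{-q/(\ell+1)}$. This does not conflict with the experiments in \cite{CLM}, which use evenly spread data.

\begin{theorem}\label{theo:step}
Let $\ell=0$ and $\cE_0(N,\eta)=\min\{1,(\eta N)^{-1/2},\eta^{-1}N^{-(q+1)/(2q)}\}$. Then Theorem~\ref{theo:main}(b) holds with $\cE_0$ in place of $\cE$, and the first assertion of Theorem~\ref{theo:main}(a) holds with $\cE_0\sqrt{\log 2N}$ in place of $\cE$.
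\end{theorem}

\subsection{Scales and notation}
For $\ell\ge1$, both halves of the proof use the same three lengths. The first is the node spacing $r\asymp N^{-1/q}$. Assuming $\eps:=r^{D-1}/\eta\le1$, put
\begin{equation}\label{eq:scales}
\rho=\min\big\{1,(\eta/r^{2\ell+1})^{1/(q-1)}\big\},\qquad s=(\eta\rho)^{1/D},\qquad\delta=(r/s)^{q/2}.
\end{equation}
The worst integrand will be a product of two functions. One lives on a plate of thickness $r$ and radius $\rho$. The other oscillates at scale $s$, following the sign of the local quadrature error. If $\eta\le r^{2\ell+1}$, then $\eps=(r/\rho)^{q-1}$ and $(r/s)^D=(r/\rho)^q$. Otherwise $\rho=1$ and $s=\eta^{1/D}$. In both cases substitution gives
\begin{equation}\label{eq:scalefacts}
r\le s\le\rho\le1,\qquad \eps^\gamma\le\delta^2,\qquad \cE(r^{-q},\eta)^2=\delta^2\rho^{q-1}r^{2\ell+1}/\eta .
\end{equation}

On $\bS$, $\|\cdot\|_p$ is the norm of $L^p(\mu)$, and $\|a\|_1$ also denotes the total variation of a measure $a$. For a function $\varphi$ on $[-1,1]$, let $(\varphi*a)(w)=\int\varphi(w\cdot x)\,da(x)$, where a function $b$ is identified with the measure $b\,d\mu$. The operator $G*$ multiplies spherical harmonics of degree $k$ by a number $\widehat G(k)$. By \cite[Appendix D]{BachN},
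\begin{equation}\label{eq:mult}
|\widehat G(k)|\asymp(1+k)^{-D/2}\ \text{ if }k\le\ell\text{ or }k\not\equiv\ell\ (\mathrm{mod}\ 2),\qquad \widehat G(k)=0\ \text{ otherwise}.
\end{equation}

\section{Lower bounds}\label{sec:lower}
In this section $\ell\ge0$, $M\ge2$, $1\le\lambda=\eta M\le M$, and $\nu$ has at most $N$ nodes. Let $\sigma$ be the image of $w_0^{2\ell}\one_{\{w_0\ne0\}}(\mu-\nu)$ under the map $w\mapsto w'/w_0\in\R^q$. It is the sum of the density $c(1+|y|^2)^{-D/2}$ and at most $N$ signed atoms.

\subsection{From test functions to data}
The first lemma converts a pair of test functions on $\R^q$ into a data set.

\begin{lemma}\label{lem:test}
Let $z\in\R^q$ with $|z|\le2$, and let $T_1,T_2$ be invertible $q\times q$ matrices of norm at least $1$. There is a random $X\in\bS^M$, whose law depends only on $M,z,T_1,T_2$, with the following property. If $F_1,F_2\in H^{D/2}(\R^q)$ are continuous and supported in $\{|y|\le3\}$, and $f_i(y)=F_i(T_i(y-z))$, then
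\begin{equation}\label{eq:test}
\Big|\int f_1f_2\,d\sigma\Big|^2\ls\EE_X\Delta(\nu;X,\lambda)^2\ \prod_{i=1}^2\Big(\|f_i\|_{L^2(\R^q)}^2+\eta\|T_i\|^{2\ell}\|F_i\|_{H^{D/2}}^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
For compactly supported $F$, put $F^\sharp(w)=\operatorname{sgn}(w_0)w_0^\ell F(w'/w_0)$, extended by $0$ to $w_0=0$. This function on $\R^{q+1}$ is positively homogeneous of degree $\ell$ and has parity $(-1)^{\ell+1}$. The $H^{D/2}(\bS)$ norm of $F_i^\sharp$ is $\ls\|F_i\|_{H^{D/2}}$. So \eqref{eq:mult} gives $F_i^\sharp=G*b_i$ with $\|b_i\|_2\ls\|F_i\|_{H^{D/2}}$. By continuity and homogeneity this holds at every $w\neq0$. Let $L_iw=(w_0,T_i(w'-w_0z))$. Then $\|L_i\|\ls\|T_i\|$ and
\[
f_i^\sharp(w)=F_i^\sharp(L_iw)=\int G(w\cdot L_i^{\mathsf T}v)\,b_i(v)\,d\mu(v).
\]
Write $M=M_1+M_2$ with $M_i\asymp M$. For $i=1,2$, draw $M_i$ points $v$ from $\mu$, all independently. Include each $L_i^{\mathsf T}v/|L_i^{\mathsf T}v|$ in $X$ and give it the coefficient $|L_i^{\mathsf T}v|^\ell b_i(v)/M_i$. Let $a_i\in\R^M$ consist of these coefficients, with zeros on the other group.

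The random function $\sum_k a_{i,k}G(w\cdot x_k)$ has mean $f_i^\sharp(w)$. Independence therefore gives
\[
\EE\,a_1^{\mathsf T}(\KK-\widehat\KK)a_2=\int f_1f_2\,d\sigma,\qquad
\EE\,a_i^{\mathsf T}(\KK+\lambda\II)a_i\le\|f_i^\sharp\|_2^2+\frac{1+\lambda}{M_i}\|L_i\|^{2\ell}\|b_i\|_2^2 .
\]
Here $(1+\lambda)/M_i\ls\eta$ and $\|f_i^\sharp\|_2\ls\|f_i\|_{L^2(\R^q)}$. Also
\[
|a_1^{\mathsf T}(\KK-\widehat\KK)a_2|\le\Delta(\nu;X,\lambda)\prod_i\big(a_i^{\mathsf T}(\KK+\lambda\II)a_i\big)^{1/2},
\]
and the two factors of the product are independent. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Fix a nonzero smooth $\zeta:\R^q\to[0,1]$ supported in the unit ball, and let $\sigma_0=\zeta\sigma$. Hats in this section denote the Euclidean Fourier transform. The next lemma is the only place where the number of nodes is used.

\begin{lemma}\label{lem:fool}
For fixed $\beta,L\ge0$ and all $0<t\le N^{-1/q}$,
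\[
\int(1+|\omega|)^{-\beta}(1+t|\omega|)^{-L}|\widehat{\sigma_0}(\omega)|^2\,d\omega\gs(1+Nt^{q-\beta})^{-1}.
\]
\end{lemma}
\begin{proof}
Mollifying an indicator gives $F_0:\R^q\to[0,1]$ that equals $1$ at the atoms of $\sigma$, vanishes outside their $ct$-neighborhood, and has $k$th derivatives $O(t^{-k})$. Put $F=\zeta(1-F_0)$. It vanishes at the atoms, so $\int F\,d\sigma_0\gs1$ if $c$ is small. The support of $F_0$ has volume $\ls Nt^q$, and $1+|\omega|\le t^{-1}(1+t|\omega|)$. Hence
$\int(1+|\omega|)^\beta(1+t|\omega|)^L|\widehat F|^2\,d\omega\ls1+t^{-\beta}Nt^q$.
Now apply Parseval's identity and the Cauchy--Schwarz inequality.
\end{proof}

Fix a nonzero, even, smooth $\psi\ge0$ supported in the unit ball, with $\widehat\psi\ge0$. Put $\phi(y)=\sum_{n\ge0}2^{-n(D-q)}\psi(2^ny)$. Then $\phi$ is continuous, even, nonnegative and supported in the unit ball. Moreover $\phi(0)>0$ and $\widehat\phi(\omega)\asymp(1+|\omega|)^{-D}$, so $\phi\in H^{D/2}$.

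For $0<t\le\rho\le1$ and a uniformly random rotation $U$, define the \emph{plate}
\begin{equation}\label{eq:plate}
h(y)=\phi(T_1(y-z)),\qquad T_1=\diag(t^{-1},\rho^{-1},\dots,\rho^{-1})\,U.
\end{equation}
With probability $\gs(1+\rho|\omega|)^{1-q}$, the last $q-1$ coordinates of $U\omega$ have length at most $1/\rho$. Therefore
\begin{equation}\label{eq:platehat}
\EE_U|\widehat h(\omega)|^2\gs t^2\rho^{2(q-1)}(1+\rho|\omega|)^{1-q}(1+t|\omega|)^{-2D}.
\end{equation}

\subsection{Proofs of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{theo:main}(b)]
We have $\cE(N,\eta)=1$ for $N\le\eta^{-q/(D-1)}$. Increasing $N$ if necessary, we may thus assume $\eps\le1$ for $r=N^{-1/q}$. Use the scales \eqref{eq:scales} and the plate $h$ with $t=r$. Put $\phi_s=s^{-q}\phi(\cdot/s)$ and, with $\star$ the Euclidean convolution,
\[
W=\|\phi_s\star(h\sigma_0)\|_{L^2},\qquad g=\zeta\cdot\big(\phi_s\star\phi_s\star(h\sigma_0)\big).
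\]
Then $\int hg\,d\sigma=W^2$ and $\|g\|_{L^2}\ls W$. The function $F_2(y)=g(z+\rho y)$ is supported in $\{|y|\le3\}$. Since $(1+\rho|\omega|)^D|\widehat\phi(s\omega)|^2\ls(\rho/s)^D$, it satisfies
\[
\eta\rho^{-2\ell}\|F_2\|_{H^{D/2}}^2\ls\eta\rho^{-2\ell-q}(\rho/s)^DW^2=W^2 .
\]
Apply Lemma~\ref{lem:test} to $h$ and $g$, with $T_2=\rho^{-1}\II$. As $\|h\|_{L^2}^2\ls r\rho^{q-1}\le\eta r^{-2\ell}$, we get
\begin{equation}\label{eq:W}
W^2\ls\eta r^{-2\ell}\,\EE_X\Delta(\nu;X,\lambda)^2 .
\end{equation}
The law of $X$ depends on $(U,z)$, but not on $\nu$.

Plancherel's theorem, used in $y$ and then in $z$, gives
\[
\EE_U\int W^2\,dz=\iint|\widehat\phi(s\omega')|^2\ \EE_U|\widehat h(\omega'-\omega)|^2\ |\widehat{\sigma_0}(\omega)|^2\,d\omega\,d\omega'.
\]
Restrict the integral to $|\omega'|\le1/s\le1/r$. There \eqref{eq:platehat} and $1+\rho|\cdot|\le(\rho/r)(1+r|\cdot|)$ show that the middle factor is $\gs r^{q+1}\rho^{q-1}(1+r|\omega|)^{-2D-q}$. By Lemma~\ref{lem:fool} with $\beta=0$, the double integral is $\gs s^{-q}r^{q+1}\rho^{q-1}$.

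Finally, $W=0$ for $|z|>2$. Take $z$ uniform in $\{|z|\le2\}$ and average \eqref{eq:W} over $(U,z)$. By \eqref{eq:scalefacts},
\[
\EE\,\Delta(\nu;X,\lambda)^2\gs(r/s)^q\rho^{q-1}r^{2\ell+1}/\eta=\cE(N,\eta)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:standard}]
We use Lemma~\ref{lem:test} with $F_1=F_2=\phi$.

(a) Let $S=\eta^{1/(2\ell+1)}$, $t=\frac12\min\{S,1/n\}$ and $z=(t,0,\dots,0)$. Take $T_1=\diag(1/t,1,\dots,1)$ and $T_2=\diag(1/S,1,\dots,1)$. Then $f_1$ vanishes at all atoms of $\sigma$, so $\int f_1f_2\,d\sigma\gs t$. The two factors in \eqref{eq:test} are $\ls S^{2\ell+1}t^{-2\ell}$ and $\ls S$. Hence $\EE_X\Delta^2\gs(t/S)^{2\ell+2}$.

(b) Let $R=\eta^{1/(D-1)}$, $z=0$ and $T_1=T_2=R^{-1}\II$. Both factors in \eqref{eq:test} are $\ls R^q$. The expectation over $\nu$ of its left side is $N^{-1}\operatorname{Var}_\mu((f_1^\sharp)^2)$. Since $f_1^\sharp$ vanishes on $\{|w'|\ge|w_0|\}$, this variance is $\gs\|f_1^\sharp\|_4^4\gs R^q$. Hence $\EE_X\EE_\nu\Delta^2\gs R^{-q}/N$.
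\end{proof}

\section{Estimates on the sphere}\label{sec:est}
For a signed measure $a$ on $\bS$, let $\|a\|_\eta^2=\|G*a\|_2^2+\eta\|a\|_1^2$, and put
\[
\Delta_\eta(\nu)=\sup_{\|a\|_\eta\le1}\Big|\int(G*a)^2\,d(\nu-\mu)\Big|.
\]
If $a=\sum_{k\le M}a_k\delta_{x_k}$, then $\|a\|_1^2\le M\sum a_k^2$. Consequently
\begin{equation}\label{eq:reduce}
\Delta(\nu;X,\lambda)\le\Delta_\eta(\nu)\le\eta^{-1}\sup_{x,y}|K(x,y)-K(\nu;x,y)|\qquad(\lambda\ge\eta M).
\end{equation}
It thus suffices to bound $\Delta_\eta(\nu)$. Note that $\Delta_\eta(0)\le1$.

\subsection{Tools from discrepancy theory}
A standard Gaussian vector is denoted by $\xi$. For a seminorm $p$ with Euclidean Lipschitz constant $L$, we have $L\le\sqrt{\pi/2}\,\EE p(\xi)$ and the concentration inequality
\begin{equation}\label{eq:conc}
\mathbb P\big(p(\xi)>\EE p(\xi)+L\sqrt{2u}\big)\le e^{-u}.
\end{equation}

\begin{prop}\label{prop:color}
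Let $\mathcal K_1,\mathcal K_2,\ldots\subset\R^n$ be closed symmetric convex sets. Suppose that the probabilities $\mathbb P(\xi\notin\mathcal K_i)$ are at most $1/2$ and have sum at most $An$. Then any subspace of dimension at least $n/2$ contains a vector $\chi\in[-1,1]^n$ that has at least $n/4$ coordinates equal to $\pm1$ and lies in $C(A)\mathcal K_i$ for every $i$.
\end{prop}
\begin{proof}
By the Gaussian correlation inequality \cite{Roy}, $\mathbb P(\xi\in\bigcap\mathcal K_i)\ge\prod\mathbb P(\xi\in\mathcal K_i)\ge e^{-2An}$. For a single symmetric convex set of at least this measure, the conclusion is \cite[Theorem 6]{ReRo}.
\end{proof}

\begin{prop}[\cite{MWW}]\label{prop:mww}
Let $d>1$ and $0<t\le1$, and let $\mathcal R$ be a family of subsets of a finite set. Suppose that either
\begin{enumerate}
\item[(i)] $\mathcal R$ has $O(n^d)$ traces on any $n$ points, or
\item[(ii)] any $n$ members of $\mathcal R$ divide the set into $O(n^d)$ classes.
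\end{enumerate}
Then there is a subset of size $O(t^{-2d/(d+1)}\log^\beta(2/t))$ whose uniform measure agrees with that of the whole set within $t$ on every member of $\mathcal R$. One may take $\beta=2$ in case (i) and $\beta=d/(d+1)$ in case (ii).
\end{prop}

We use this for half-spaces and for intersections of two hemispheres. By the Vapnik--Chervonenkis theorem, it then extends to any Borel probability measure, by first passing to a large independent sample. Put $\kappa_0=1/(q+2)$ and $n(t)=\lceil Ct^{-2+\kappa_0}\rceil$.

\begin{lemma}\label{lem:sparse}
Let $a$ be a signed measure concentrated on $Y\subset\bS$, with $\|a\|_1\le1$, and let $0<t\le1$. There are at most $n(t)$ points $x_l\in Y$ and coefficients $c_l\in(t/n(t))\mathbb Z$, with $\sum|c_l|\le1$, such that
\[
\Big|(\varphi*a)(w)-\sum c_l\varphi(w\cdot x_l)\Big|+\Big|(\varphi*|a|)(w)-\sum|c_l|\varphi(w\cdot x_l)\Big|\ls t
\]
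for all $w\in\bS$ and all $\varphi$ whose supremum norm and total variation are at most $2$.
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:mww}(i), for open and closed half-spaces and $d=q+1$, to the normalized positive and negative parts of $a$. Round the resulting coefficients toward zero. This proves the claim for indicators of half-lines. A general $\varphi$ is a difference of monotone functions, which are mixtures of such indicators.
\end{proof}

\subsection{Dyadic decomposition}
From here to the end of Section~\ref{sec:rule}, $\ell\ge1$. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\Phi_j$ be the zonal kernel with multipliers $\vartheta(k/2^j)$. For each fixed $L$ it satisfies \cite[Section 2.6]{DX}
\begin{equation}\label{eq:loc}
|\Phi_j(w\cdot v)|\ls2^{jq}(1+2^j|w-v|)^{-L}.
\end{equation}
Put $\Psi_0=\Phi_0$ and $\Psi_j=\Phi_j-\Phi_{j-1}$. Let $g_j$ be the polynomial of degree less than $2^{j+1}$ defined by $g_j*a=G*(\Psi_j*a)$, and let
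\[
\cB_j=\big\{b\in L^2(\mu):\ 2^{-jD}\|b\|_2^2+\eta\|b\|_1^2\le1\big\},\qquad A_j=2^{-j\ell}\eta^{-1/2}.
\]

\begin{lemma}\label{lem:dyadic}
\begin{enumerate}
\item[(a)] $|g_j(t)|+2^{-j}|g_j'(t)|\ls2^{-j\ell}(1+2^j|t|)^{-2}$. In particular, $G*a=\sum_jg_j*a$ uniformly.
\item[(b)] If $\|a\|_\eta\le1$, then $g_j*a=g_j*b$ for some $b\in C\cB_j$.
\item[(c)] If $b\in\cB_j$, then $g_j*b=G*a$ with $\|a\|_\eta\ls1$, and $\|g_j*b\|_\infty\ls2^{jq/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume $2^{j-1}\ge\ell$, so that $\Psi_j$ annihilates $\Pi_\ell$. Let $t=w\cdot x$. In the formula $g_j(t)=\int\Psi_j(w\cdot v)G(v\cdot x)\,d\mu(v)$, subtract $(v\cdot x)^\ell$ from $G(v\cdot x)$ if $t>0$. The integrand then vanishes unless both $|t|$ and $|v\cdot x|$ are at most $|v-w|$. So \eqref{eq:loc} gives $|g_j(t)|\ls2^{-j\ell}(1+2^j|t|)^{-L}$ for each $L$. Differentiating in $x$ and repeating the argument bounds $\sqrt{1-t^2}\,|g_j'(t)|$ in the same way, with $\ell-1$ in place of $\ell$. On $1/2\le|t|\le1$, use Markov's inequality for polynomials instead.

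(b) Let $b$ be the projection of $\Phi_{j+1}*a$ onto the harmonics with $\widehat G(k)\ne0$. This projection is a parity projection plus a projection onto finitely many harmonics, so $\|b\|_1\ls\|a\|_1$. By \eqref{eq:mult}, $\|b\|_2\ls2^{jD/2}\|G*a\|_2$.

(c) Take $a=\Psi_j*b$ and use \eqref{eq:mult} and \eqref{eq:loc}. The last bound follows from $\|P\|_\infty^2\le\dim\Pi_n\,\|P\|_2^2$ for $P\in\Pi_n$.
\end{proof}

\subsection{A projection estimate}
Let $N\ge C\eta^{-q/(D-1)}$ be real, with $C$ large. Let $J$ be the largest integer with $\dim\Pi_{2^{J+1}}\le N/4$, and let $r=2^{-J}$. Then $r^{-q}\asymp N$ and $\eps\le1$, and we use the scales \eqref{eq:scales}. Call a rule \emph{$N$-admissible} if it is nonnegative, has at most $N$ nodes, and is exact on $\Pi_{2^{J+1}}$. Fix such a rule $\nu$, and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

Distances and diameters will refer to $d(w,v)=\min\{|w-v|,|w+v|\}$. Let $B(w,R)$ be the closed ball for $d$, and let $H(x,S)=\{w:|w\cdot x|\le S\}$. We have the elementary bounds
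\begin{equation}\label{eq:vol}
\mu(B(w,R))\ls R^q,\quad \mu(H(x,S)\cap B(w,R))\ls SR^{q-1},\quad\mu(H(x,S)\cap H(y,S'))\ls\frac{SS'}{d(x,y)}.
\end{equation}
They also hold for $\nu$ when $R,S,S'\ge r$. Indeed, $\nu$ integrates $v\mapsto\Phi_{J-1}(w\cdot v)^2$ exactly. This function has integral $\ls r^{-q}$, and by Bernstein's inequality it is $\gs r^{-2q}$ for $|v-w|\le cr$. So $\nu(B(w,r))\ls r^q$, and the $\nu$-measure of any set is $\ls$ the $\mu$-measure of its $r$-neighborhood.

Put $\Theta_x(w)=r^{-1}(1+|w\cdot x|/r)^{-2}$. Summing over dyadic bands gives
\begin{equation}\label{eq:band}
\int_{B(w,R)}\Theta_x\,d\nu\ls R^{q-1},\qquad\int_{H(y,S)}\Theta_x\,d\nu\ls\frac{S}{d(x,y)}\qquad(R,S\ge r).
\end{equation}
Call a function $u$ \emph{$\alpha$-flat} if $u^2\le\int\Theta_x\,d\beta(x)$ for a positive measure $\beta$ of mass at most $\alpha$. By \eqref{eq:band}, this implies $\|u\|_\nu^2\ls\alpha$. The next lemma says that few bands carry much of the mass of a flat function.

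\begin{lemma}\label{lem:proj}
Let $u$ be $\alpha$-flat with $\|u\|_\nu>0$. Put $\fm=u^2\nu$ and $\varrho=(\|u\|_\nu^2/\alpha)^{1/(q-1)}$. Fix $1<P<q$ and let $\theta=1-1/P$. Then for $S\ge r$,
\[
\|\fm(H(\cdot,S))\|_P\ls\|u\|_\nu^2\,S\varrho^{-\theta}.
\]
\end{lemma}
\begin{proof}
Normalize $\|u\|_\nu=1$, so that $\alpha=\varrho^{1-q}$.

Suppose first that $q=2$. Write $\fm=\int\fm_x\,d\beta(x)$ with $0\le\fm_x\le\Theta_x\nu$. By Fubini's theorem, \eqref{eq:band}, \eqref{eq:vol} and $P<2$,
\[
\int\fm_x(H(y,S))^P\,d\mu(y)\ls\int\!\!\int_{H(w,S)}\Big(\frac{S}{d(x,y)}\Big)^{P-1}d\mu(y)\,d\fm_x(w)\ls S^P\|\fm_x\|_1 .
\]
The inequalities of Minkowski and H\"older now bound the required norm by $CS\int\|\fm_x\|_1^{1/P}d\beta\le CS\alpha^\theta$.

Now let $q\ge3$. Since $\varrho\ls1$, we may assume $S\le1/4$. The bound holds for $P=1$ by Fubini's theorem, so by interpolation we may assume $P\ge2$. Let $\widetilde\fm$ be the average of $\fm$ over caps of radius $r$. By \eqref{eq:band}, $\widetilde\fm(B(w,R))\ls\min\{1,(R/\varrho)^{q-1}\}$ for all $R>0$. With $\pi_n=\min\{1,(2^n\varrho)^{1-q}\}$, \eqref{eq:loc} gives
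\[
\|\Psi_n*\widetilde\fm\|_2^2\le\|\Psi_n*\widetilde\fm\|_1\|\Psi_n*\widetilde\fm\|_\infty\ls2^{nq}\pi_n .
\]
Let $\iota=S^{-1}\one_{[-2S,2S]}$, so that $\fm(H(y,S))\le S(\iota*\widetilde\fm)(y)$. The Gegenbauer polynomial of degree $k$ for $\bS^q$, normalized to equal $1$ at $1$, is $O((1+k)^{-(q-1)/2})$ on $[-1/2,1/2]$ \cite[Section 7.32]{Sze}. By the Funk--Hecke formula, the multipliers of $\iota$ obey the same bound. Hence $v_n=\iota*(\Psi_n*\widetilde\fm)$ satisfies $\|v_n\|_2^2\ls2^n\pi_n$. Also $\|v_n\|_\infty\ls2^n$, by \eqref{eq:loc} and the second bound in \eqref{eq:vol}. Since $0<P-1<q-1$,
\[
\|\iota*\widetilde\fm\|_P\le\sum_n\|v_n\|_P\ls\sum_n\big(2^{n(P-1)}\pi_n\big)^{1/P}\ls\varrho^{-\theta}.\qedhere
\]
\end{proof}

\subsection{The effect of a Gaussian change of weights}
Let $I$ be the set of nodes of $\nu$ with weight at most $4/N$. We regard $\chi\in\R^I$ as a function that vanishes off $I$. For a function $u$, define the seminorm
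\[
p_j(\chi,u)=\sup_{b\in\cB_j}\Big|\int(g_j*b)\,u\,\chi\,d\nu\Big|.
\]
The following estimate produces the main term $\delta$.

\begin{lemma}\label{lem:mean}
There are $c>0$ and numbers $e_j\ge0$ with $\sum_je_j\ls1$ such that, for every $\alpha$-flat $u$ and every $0<\tau\le1$,
\[
\big(\EE p_j(\xi,u)\big)^2\ls\delta^2e_j^2\,\tau^{c}\big(\|u\|_\nu^2+\tau^{-1}\rho^{q-1}\alpha\big).
\]
\end{lemma}
\begin{proof}
We may assume $\|u\|_\nu=1$. Let $\fm,\varrho$ be as in Lemma~\ref{lem:proj}, and put $S=2^{-j}$. Fix $0<\theta<1$ and let $P=1/(1-\theta)$. By H\"older's inequality, the norm of $b\in\cB_j$ in the dual of $L^{2P}$ is at most
$\|b\|_1^\theta\|b\|_2^{1-\theta}\le(\eta^{-\theta}S^{-D(1-\theta)})^{1/2}$.
Gaussian moments and Lemma~\ref{lem:dyadic}(a) therefore give
\begin{align}
(\EE p_j(\xi,u))^2&\ls\eta^{-\theta}S^{-D(1-\theta)}\Big\|y\mapsto\sum_{w\in I}\nu(\{w\})^2u(w)^2g_j(w\cdot y)^2\Big\|_P\notag\\
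&\ls\eta^{-\theta}S^{-D(1-\theta)}\,r^qS^{2\ell}\sum_{n\ge0}2^{-4n}\|\fm(H(\cdot,2^nS))\|_P.\label{eq:moment}
\end{align}
If $\theta<1-1/q$, then Lemma~\ref{lem:proj} and $s^D=\eta\rho$ yield
\begin{equation}\label{eq:mean1}
(\EE p_j(\xi,u))^2\ls\delta^2\,(S/s)^{D\theta-q}\,(\rho/\varrho)^\theta\max\{1,r/S\}.
\end{equation}
For $S\ge s$, take $\theta=q/(2D)$. For $r\le S<s$, take $\theta=\theta_1\in(q/D,1-1/q)$. This interval is nonempty because $\gamma<1$.

For $S<r$, take $\theta=\theta_2\in(\gamma,1)$ in \eqref{eq:moment} and use the trivial bound $\|\fm(H(\cdot,S'))\|_P^P\ls S'$. Since $(D-1)\theta_2>q$ and $\eps\le\delta^{2/\gamma}$, we get
\[
(\EE p_j(\xi,u))^2\ls\eps^{\theta_2}(S/r)^{(D-1)\theta_2-q}\le\delta^2(S/s)^{c}.
\]
On the other hand, \eqref{eq:mean1} gives the bound $C\delta^2(s/S)(\rho/\varrho)^{\theta_1}$. We take a geometric mean of the two, with a small fixed weight on the latter.

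In each of the three ranges we have obtained
\[
(\EE p_j(\xi,u))^2\ls\delta^2e_j^2(\rho^{q-1}\alpha)^{\kappa},\qquad e_j=\min\{S/s,s/S\}^{c},
\]
where $\kappa$ is one of three fixed numbers in $(0,1)$. Finally, $x^\kappa\le\tau^\kappa(1+x/\tau)$ for $x\ge0$.
\end{proof}

\section{The optimal rule}\label{sec:rule}
We obtain the rule by repeating the following step.

\begin{prop}\label{prop:thin}
Let $N\ge C\eta^{-q/(D-1)}$, and let $\nu$ be $N$-admissible with $\Delta_\eta(\nu)\le1$. Then there is a $(15N/16)$-admissible rule $\nu'$ with $\Delta_\eta(\nu')-\Delta_\eta(\nu)\ls\cE(N,\eta)$.
\end{prop}

The proof needs one more lemma. A union bound over the whole sphere would lose a power of $\log N$. The lemma replaces each dyadic piece by a short sum of \emph{localized} ridge functions, so that only $\log(1/\eps)$ is lost, and only in a lower order term.

\subsection{Localization}\label{sec:local}
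Fix $k\ge J$ and $0\le j\le k$. Let $\varphi=c2^{k\ell}g_k$, with $c$ so small that
\[
|\varphi(v)|+2^{-k}|\varphi'(v)|\le(1+2^k|v|)^{-2}.
\]
Let $\mathcal H_k=\{\varphi*(\sqrt\eta\,b):b\in\cB_k\}$. Thus $g_k*\cB_k=c^{-1}A_k\mathcal H_k$, and $\|h\|_\infty\le1$ for $h\in\mathcal H_k$. For a \emph{level} $i\ge0$, put
\[
t=2^{-i},\qquad\Lambda=2^{1+i+|j-J|+(k-J)}/\eps,\qquad R=r\Lambda^{C_*},
\]
where $C_*$ is a large constant. Since $\Lambda\ge2$, constant factors can be absorbed in powers of $\Lambda$.

Fix a maximal $R$-separated set $\mathcal Z\subset\bS$, and partition $\bS$ into Borel \emph{cells} $Q\subset B(z,R)$, one for each $z\in\mathcal Z$. There are $\ls N$ cells, and a set of diameter at most $4R$ meets $O(1)$ of them.

For $w\in B(z,2R)$ we have $|w\cdot(x-x')|\le|z\cdot(x-x')|+2R|x-x'|$. Hence we can fix a set $X_z\subset\bS$ of $O((2^kR/t)^{q+1})$ points such that each $x\in H(z,2R)$ has an $x'\in X_z$ with
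\begin{equation}\label{eq:net}
|\varphi(w\cdot x)-\varphi(w\cdot x')|\le t\qquad(w\in B(z,2R)).
\end{equation}
A \emph{term} of level $i$ is a function
\[
w\mapsto c'\varphi(w\cdot x)\one_{B(z,2R)}(w),\qquad z\in\mathcal Z,\quad x\in X_z,\quad c'\in[-1,1]\cap(t/n(t))\mathbb Z.
\]
There are at most $\Lambda^C$ terms with a given center $z$.

\begin{lemma}\label{lem:local}
If $C_*$ is large enough, there is a constant $C_0\ge2$ such that the following hold for all $h\in\mathcal H_k$ and $i\ge0$.
\begin{enumerate}
\item[(a)] There is a sum $h_i'$ of at most $n(t)$ terms of level $i$, whose coefficients have absolute sum at most $1$, with $\|h-h_i'\|_\infty\le C_0t$.
\item[(b)] If $|\chi|\le1$, $|u|\ls1$, and $u$ vanishes where $|h|<2t$, then
\[
p_j(\chi,A_ku)\ls\Big(\sum_Qp_j(\chi,A_ku\one_Q)^2\Big)^{1/2}+\Lambda^{-1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\eta2^{kD}=2^{(k-J)D}/(r\eps)\le\Lambda^D/r$. So for every Borel set $E$,
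\begin{equation}\label{eq:small}
\sqrt\eta\int_E|b|\,d\mu\le\big(\Lambda^D\mu(E)/r\big)^{1/2}\qquad(b\in\cB_j\cup\cB_k).
\end{equation}
Write $h=\varphi*a$ with $a\in\sqrt\eta\,\cB_k$, and define
\[
\Omega=\{w:\ |a|(H(w,r\Lambda))\ge t\}.
\]
Since $|\varphi|\le t$ outside $[-r\Lambda,r\Lambda]$, we have $|h|<2t$ off $\Omega$.

\emph{The set $\Omega$ is small.} Suppose it contains $2/t\le\Lambda$ points at mutual distances at least $r\Lambda^{C_1}$. Apply Bonferroni's inequality to their bands $H(w,r\Lambda)$. By \eqref{eq:vol} and \eqref{eq:small},
\[
1\ge\|a\|_1\ge2-C\Lambda^2\Lambda^{(D+2-C_1)/2},
\]
which is false for a large constant $C_1$. So $\Omega$ is covered by at most $\Lambda$ balls of radius $r\Lambda^{C_1}$. A maximal $r$-separated subset $\Omega_0\subset\Omega$ therefore has at most $\Lambda^{C_2}$ points, and $\nu(\Omega)\ls\Lambda^{C_2}r^q$. The constants $C_1,C_2$ do not depend on $C_*$.

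\emph{Most bands meet $\Omega$ in only one place.} Put $C_3=C_2+\ell+2$ and $S=r\Lambda^{C_3}$. Let $Y$ be the set of $x$ for which $\Omega_0\cap H(x,2S)$ is empty or has diameter at most $R/2$. By \eqref{eq:vol}, $\mu(Y^c)\ls\Lambda^{2C_2}S^2/R$. In view of \eqref{eq:small}, we can fix $C_*$ so large that $R\ge4S$ and
\begin{equation}\label{eq:bad}
\sqrt\eta\int_{Y^c}|b|\,d\mu\le\Lambda^{-C_3}\le t\qquad(b\in\cB_j\cup\cB_k).
\end{equation}
For $x\in Y$, let $\Omega(x)$ be the closed $r$-neighborhood of $\Omega_0\cap H(x,2S)$. It contains $\Omega\cap H(x,S)$ and has diameter at most $R$.

\emph{Proof of (a).} Apply Lemma~\ref{lem:sparse} to $a\one_Y$. By \eqref{eq:bad}, $\sum c_l\varphi(w\cdot x_l)$ is uniformly within $O(t)$ of $h(w)$. Delete the $l$th summand if $\Omega\cap H(x_l,S)$ is empty. Otherwise choose $z_l\in\mathcal Z$ within distance $R$ of a point of this set, and multiply the summand by $\one_{B(z_l,2R)}$. Then $\Omega\cap H(x_l,S)\subset B(z_l,2R)$ and $x_l\in H(z_l,2R)$.

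We estimate the resulting change at a point $w$. The summands with $|w\cdot x_l|>r\Lambda$ have absolute sum at most $t$. If $w\in\Omega$, the other summands are unchanged. If $w\notin\Omega$, their absolute sum is at most $|a|(H(w,r\Lambda))+O(t)\ls t$, by Lemma~\ref{lem:sparse} for the indicator of $[-r\Lambda,r\Lambda]$. Finally, move each $x_l$ into $X_{z_l}$. By \eqref{eq:net} this costs at most $t$.

\emph{Proof of (b).} Given $b\in\cB_j$, let $b_Q$ be its restriction to $\{x\in Y:\Omega(x)\cap Q\ne\emptyset\}$. These sets have bounded overlap. Hence $b_Q\in\beta_Q\cB_j$ for numbers $\beta_Q\ge0$ with $\sum\beta_Q^2\ls1$, and
\[
\sum_Q\Big|\int_Q(g_j*b_Q)A_ku\chi\,d\nu\Big|\ls\Big(\sum_Qp_j(\chi,A_ku\one_Q)^2\Big)^{1/2}.
\]
If $w\in\Omega\cap Q$, then $b=b_Q$ on $Y\cap H(w,S)$. By Lemma~\ref{lem:dyadic}(a), \eqref{eq:bad} and $2^jr\ge1/\Lambda$,
\[
|(g_j*(b-b_Q))(w)|\ls A_j\big((2^jS)^{-1}+\Lambda^{-C_3}\big)\ls A_j\Lambda^{1-C_3}.
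\]
Now $u$ vanishes off $\Omega$, and $A_jA_kr^q\le\Lambda^\ell\eps\le\Lambda^\ell$. So replacing every $b_Q$ by $b$ costs in total $\ls A_jA_k\Lambda^{1-C_3}\nu(\Omega)\ls\Lambda^{\ell+1+C_2-C_3}=\Lambda^{-1}$.
\end{proof}

\subsection{Proof of the upper bound}
\begin{proof}[Proof of Proposition~\ref{prop:thin}]
We may assume that $\nu$ has more than $15N/16$ nodes. Since $\nu$ has mass $1$, it follows that $\#I\ge N/2$. The subspace
\[
V=\Big\{\chi\in\R^I:\ \int P\chi\,d\nu=0\text{ for all }P\in\Pi_{2^{J+1}}\Big\}
\]
has dimension at least $\#I/2$. We will use Proposition~\ref{prop:color} to find $\chi\in V\cap[-1,1]^I$, with at least $N/8$ coordinates equal to $\pm1$, such that
\begin{equation}\label{eq:target}
\sum_{k\ge J}\sum_{j\le k}p_j(\chi,g_k*a)\ls\cE(N,\eta)\qquad\text{whenever }\|a\|_\eta\le1.
\end{equation}
This suffices. After a change of sign, at least $N/16$ coordinates of $\chi$ equal $-1$, so $\nu'=(1+\chi)\nu$ is $(15N/16)$-admissible. In the expansion $(G*a)^2=\sum_{j,k}(g_j*a)(g_k*a)$, the products with $j,k<J$ are annihilated by $\chi\nu$. By Lemma~\ref{lem:dyadic}(b), the integral of the remaining products against $\chi\nu$ is at most a constant times the left side of \eqref{eq:target}.

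\medskip
\emph{Case 1: $\eta>r^{2\ell+1}$.} Here $\rho=1$. For $k\ge J$, the function $u_{k,x}(w)=\eta^{-1/2}g_k(w\cdot x)$ is $CA_k^2r$-flat. Put $p_{k,x}(\chi)=\sum_{j\le k}p_j(\chi,u_{k,x})$. Lemma~\ref{lem:mean} with $\tau=1$ and \eqref{eq:scalefacts} give
\[
\EE p_{k,x}(\xi)\ls\delta A_k\sqrt r\asymp2^{-\ell(k-J)}\cE(N,\eta).
\]
For each $k\ge J$ and each $x$ in a geodesic $2^{-k-2}$-net of size $\ls2^{q(k-J)}N$, impose the constraint
\[
p_{k,x}(\chi)\le C(1+k-J)\,\EE p_{k,x}(\xi).
\]
By \eqref{eq:conc}, $\xi$ violates it with probability at most $2^{-(q+1)(1+k-J)}$ if $C$ is large. These probabilities sum to $O(N)$. So Proposition~\ref{prop:color} provides $\chi$ satisfying all the constraints up to a constant factor.

As a function of $x$, $p_{k,x}(\chi)$ is a supremum of moduli of polynomials of degree less than $2^{k+1}$. By Bernstein's inequality, its supremum over $\bS$ is at most twice its maximum over the net. Since $\|a\|_1\le\eta^{-1/2}$, the inner sum in \eqref{eq:target} is at most $\sup_xp_{k,x}(\chi)$. Summing over $k$ proves \eqref{eq:target}.

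\medskip
\emph{Case 2: $\eta\le r^{2\ell+1}$.} Here $\rho^{q-1}A_J^2r=1$ and $\cE(N,\eta)\asymp\delta$. The hypothesis $\Delta_\eta(\nu)\le1$ and Lemma~\ref{lem:dyadic}(c) give
\begin{equation}\label{eq:induct}
\|g_n*b\|_\nu\ls1\qquad(n\ge0,\ b\in\cB_n).
\end{equation}
Let $L_j(v)$ be the Lipschitz constant of $p_j(\cdot,v)$. Then
\begin{equation}\label{eq:lip}
L_j(v)^2\le\frac4N\sup_{b\in\cB_j}\int v^2(g_j*b)^2\,d\nu\ls r^q\min\big\{\|v\|_\infty^2,\ 2^{jq}\|v\|_\nu^2\big\}.
\end{equation}

\emph{Step 1: the chain.} Fix $j,k$ and $h\in\mathcal H_k$, and use the notation of Section~\ref{sec:local}. With $h_i'$ from Lemma~\ref{lem:local}(a), put
\[
h_i=h_i'\,\one_{\{|h_i'|\ge2C_02^{-i}\}},\qquad h_{-1}=0,\qquad u_i=h_i-h_{i-1}.
\]
Then $\|h-h_i\|_\infty\le3C_0t$, and $h_i$ vanishes where $|h|<2t$. So $h=\sum_iu_i$ uniformly, $|u_i|\ls t$, and $u_i$ vanishes where $|h|<2t$. In particular $|u_i|\ls|h|$.

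For a cell $Q$ of level $i$, put $v_Q=A_ku_i\one_Q$. Consider the terms of $h_i'$ and $h_{i-1}'$ whose balls meet $Q$. Let $n_Q$ be their number, and let $c_Q$ be the absolute sum of their coefficients. Each ball meets $O(1)$ cells. Together with \eqref{eq:induct}, this gives
\begin{equation}\label{eq:budget}
\sum_Qn_Q\ls t^{-2+\kappa_0},\qquad\sum_Qc_Q\ls1,\qquad\sum_Q\|v_Q\|_\nu^2\ls1.
\end{equation}
Moreover $u_i^2\ls t(|h_i'|+|h_{i-1}'|)$ and $|\varphi(w\cdot x)|\le r\Theta_x(w)$. Hence $v_Q$ is $CA_k^2trc_Q$-flat.

\emph{Step 2: the constraints.} The function $v_Q$ is determined by the $n_Q$ terms just considered, and it is zero if $n_Q=0$. Only $\Lambda^C$ terms of levels $i$ and $i-1$ have balls that meet $Q$. So, as $h$ ranges over $\mathcal H_k$, there are at most $\Lambda^{C_4n}$ functions $v=v_Q$ with $n_Q=n$. For all $i,j,k,Q$, all $n\ge1$ and each of these $v$, impose
\begin{equation}\label{eq:constraint}
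p_j(\chi,v)\le\EE p_j(\xi,v)+L_j(v)\sqrt{2(C_4+2)n\log\Lambda}.
\end{equation}
By \eqref{eq:conc}, $\xi$ violates this with probability at most $\Lambda^{-(C_4+2)n}\le1/4$. The sum of all these probabilities is
\[
\ls N\sum_{i,j,k}\sum_{n\ge1}\Lambda^{-2n}\ls N.
\]
Proposition~\ref{prop:color} provides $\chi$ satisfying every constraint \eqref{eq:constraint} up to a constant factor.

\emph{Step 3: summation.} Lemma~\ref{lem:local}(b) and \eqref{eq:constraint} give
\begin{equation}\label{eq:three}
p_j(\chi,A_ku_i)\ls\Big(\sum_Q(\EE p_j(\xi,v_Q))^2\Big)^{1/2}+\Big(\sum_QL_j(v_Q)^2n_Q\log\Lambda\Big)^{1/2}+\Lambda^{-1}.
\end{equation}
We bound the three terms uniformly in $h$, and sum over $i\ge0$, $k\ge J$ and $0\le j\le k$.

For the first term, apply Lemma~\ref{lem:mean} with $\tau=\rho^{q-1}A_k^2tr=2^{-i}4^{-\ell(k-J)}$. By \eqref{eq:budget}, the term is $\ls\delta e_j\tau^{c/2}$. These bounds sum to $O(\delta)$.

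For the second term, fix $0<\kappa<\min\{1-\gamma,\kappa_0/2\}$. We have $r^qA_k^2\le\eps4^{J-k}\le1$, so \eqref{eq:lip} yields
\[
L_j(v_Q)^2\ls\min\big\{\eps t^24^{J-k},\,2^{-(J-j)_+}\big\}\le\big(\eps t^24^{J-k}\big)^{1-\kappa}2^{-\kappa(J-j)_+}.
\]
By \eqref{eq:budget}, the square of the second term is
\[
\ls\eps^{1-\kappa}\,2^{-(\kappa_0-2\kappa)i}\,4^{-(1-\kappa)(k-J)}\,2^{-\kappa(J-j)_+}\log\Lambda .
\]
For each $k$, only $k-J$ values of $j$ exceed $J$. So the square roots of these bounds sum to $\ls(\eps^{1-\kappa}\log(2/\eps))^{1/2}\ls\eps^{\gamma/2}\le\delta$.

The third term sums to $O(\eps)$, and $\eps\le\delta$.

We have shown that $\sum_{k\ge J}\sum_{j\le k}\sup_{h\in\mathcal H_k}p_j(\chi,A_kh)\ls\delta$. By Lemma~\ref{lem:dyadic}(b), this implies \eqref{eq:target}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(a)]
Let $C'$ be a large constant. If $N<C'\eta^{-q/(D-1)}$, then $\cE(N,\eta)\gs1$ and we take $\nu=0$. Otherwise put $N_n=(16/15)^nN$. The numbers $\cE(N_n,\eta)$ decrease geometrically, and $\cE(N,\eta)$ is as small as we please if $C'$ is large.

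By Carath\'eodory's theorem there is an $N_n$-admissible rule for every $n$. These rules converge weakly to $\mu$, and the functions $w\mapsto G(w\cdot x)G(w\cdot y)$ are uniformly bounded and equicontinuous. So by \eqref{eq:reduce}, one of these rules has $\Delta_\eta\le\cE(N,\eta)$.

Starting from it, apply Proposition~\ref{prop:thin} with $N_n,N_{n-1},\dots,N_1$. At every stage,
\[
\Delta_\eta\ls\sum_{m\ge0}\cE(N_m,\eta)\ls\cE(N,\eta),
\]
with constants independent of $C'$. Hence the hypothesis $\Delta_\eta\le1$ persists if $C'$ is large. The final rule is $N$-admissible, and \eqref{eq:reduce} completes the proof.
\end{proof}

\section{The step activation}\label{sec:step}
\begin{proof}[Proof of Theorem~\ref{theo:step}]
\emph{Lower bound.} Increasing $N$ if necessary, assume $N\ge1/\eta$. Let $t=\min\{\eta,N^{-1/q}\}$, so that $Nt\ge1$. Let $h$ be the plate \eqref{eq:plate} with $\rho=1$. Put $T_2=\diag(1/\eta,1,\dots,1)U$ and $g(y)=\zeta(y)\psi_1(T_2(y-z))$, where $\psi_1$ is a fixed smooth function that equals $1$ on $\{|y|\le1\}$ and is supported in $\{|y|\le2\}$.

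Then $hg=h\zeta$, and both factors in \eqref{eq:test} are $\ls\eta$. Average over $U$ and $|z|\le2$. Plancherel's theorem, \eqref{eq:platehat}, and Lemma~\ref{lem:fool} with $\beta=q-1$ give
\[
\eta^2\,\EE\,\Delta(\nu;X,\lambda)^2\gs\EE_U\int\Big|\int h\,d\sigma_0\Big|^2dz=\int\EE_U|\widehat h|^2\,|\widehat{\sigma_0}|^2\,d\omega\gs\frac tN=\eta^2\cE_0(N,\eta)^2.
\]

\emph{Upper bound.} We attain each entry of the minimum separately. The rule $\nu=0$ gives the first. Any $n$ intersections of two hemispheres divide $\bS$ into $O(n^q)$ classes, so Proposition~\ref{prop:mww}(ii) and \eqref{eq:reduce} give the third.

For the second entry, we may assume that $\log(2N)/(\eta N)$ is small. Let $\nu$ be uniform on $2m$ points, with $\Delta_\eta(\nu)\le1$. Pair the points and keep one from each pair at random. The resulting uniform measure is $(1+\chi)\nu$, with $\chi=\pm1$.

Let $\|a\|_\eta\le1$ and $h=\sqrt\eta\,G*a$, so that $\|h\|_\nu^2\le2\eta$. For $t=2^{-i}$, approximate $h$ by Lemma~\ref{lem:sparse} with $\varphi=G$, and threshold the approximant as in Step~1 above to get $h_i$. Then $h^2=\sum_iv_i$, where $v_i=h_i^2-h_{i-1}^2$ satisfies $|v_i|\ls t|h|$.

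Hemispheres have $O(m^{q+1})$ traces on the nodes. So, as $a$ varies, $v_i$ has at most $(2m/t)^{Cn(t)}$ restrictions to the nodes. By Hoeffding's inequality and a union bound, some $\chi$ satisfies
\[
\Big|\int v_i\chi\,d\nu\Big|\ls\|v_i\|_\nu\sqrt{n(t)\log(2m/t)/m}\qquad\text{for all $i$ and $a$}.
\]
Since $\|v_i\|_\nu\ls t\sqrt\eta$, summing over $i$ shows that this halving increases $\Delta_\eta$ by $\ls\sqrt{\log(2m)/(\eta m)}$.

Start from an independent sample of size $2^n\lfloor N\rfloor$. For large $n$, its $\Delta_\eta$ is arbitrarily small, by \eqref{eq:reduce} and the Vapnik--Chervonenkis theorem. Halve it $n$ times. The increments sum to $\ls\sqrt{\log(2N)/(\eta N)}$, so the condition $\Delta_\eta\le1$ persists, and the second entry is attained.
\end{proof}

Removing the logarithm for $\ell=0$ would settle an old geometric problem. Suppose that $O(1/\eta)$ nodes achieved a sufficiently small constant distortion. By Lemma~\ref{lem:test} with $T_1=T_2$ and $F_1=F_2=\phi$, their images $w'/w_0$ would meet every ellipsoid of volume $\eta$ in the unit ball. By John's theorem, $O(1/\eta)$ points would then suffice to meet all convex subsets of the ball of volume $\eta$. Whether this is possible is the Danzer--Rogers problem (see \cite{PT}), which to our knowledge is open.

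\section{Conclusion}
For the arc-cosine kernels of order $\ell\ge1$ in fixed dimension, the best distortion of a data-independent rule with $N$ nodes has exact order $\cE(N,\lambda/M)$ for $1\le\lambda\le M$. Quadrature therefore improves on Monte Carlo sampling by a power of the accuracy even for ReLU features. Polynomial exactness is compatible with the optimal rate but does not imply it, because a rule must also avoid the long empty slabs of a tensor grid.

Our upper bound is an existence theorem, and its constants depend on the dimension. We do not know an efficient construction of the optimal rules. The lower bound concerns rules chosen before the data, and it leaves open how much can be gained by adapting the nodes to a given data set.

\end{document}
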